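# Minimax mesoscale testing for low-rank networks and the spectral norm of the hypothesis set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples of networks on a common node set are often compared on a chosen set $\mathcal S$ of node pairs. MacDonald, Levina and Zhu showed that when the mean difference has low rank, edges outside $\mathcal S$ can raise the power of such a "mesoscale" test without affecting its validity. We study how large this gain can be, in the minimax sense, for every $\mathcal S$. Suppose that edges are independent and Gaussian with known variance, and that the mean difference has bounded rank under the alternative. Tests that use only the edges in $\mathcal S$ need a squared signal of the order of the Frobenius norm of the 0–1 matrix of $\mathcal S$. We prove that using all edges replaces the Frobenius norm by the spectral norm, up to a factor $\log^2(e|\mathcal S|)$, with no condition on singular values or singular vectors. Under a coherence bound, one plus a truncated spectral norm takes its place. The logarithmic factor is absent for rectangles, but cannot be reduced in general: for a perfect matching of size $n$ and unrestricted coherence, the rate is exactly $\log^2 n$. Our general test takes exponential time. Under the planted clique conjecture, no polynomial-time test attains the rate $n^{1/2-\epsilon}$ in the matching problem, for any $\epsilon>0$.

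## 1 Introduction

Many studies record one network per subject and ask whether two groups of subjects differ on a scientifically meaningful collection of connections. In neuroimaging this could be the connections between two lobes, those within functional systems, or those joining each region to its mirror image in the other hemisphere. As subsets of an adjacency matrix, these are a rectangle, a union of diagonal blocks, and a matching.

MacDonald, Levina and Zhu (2024), henceforth MLZ, formalized this question as *mesoscale* testing. The null hypothesis states that the two mean adjacency matrices agree on a given hypothesis set $\mathcal S$. Their tests learn low-rank projections from the edges outside $\mathcal S$ and apply them to the edges inside. Validity requires no structure in the means, and low rank is used only to gain power. For rectangular $\mathcal S$, under conditions on the singular values and vectors of the mean difference, their Propositions 7 and 8 compare the power with that of an oracle which knows the right projections. This leaves open what any valid test can gain from the outside edges, and how the gain depends on the shape of $\mathcal S$.

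We answer this for independent Gaussian edges with known variance and alternatives of bounded rank. Let $\mathbf S$ be the 0–1 matrix of $\mathcal S$, and measure the signal by the squared standardized mean difference on $\mathcal S$. With only the edges in $\mathcal S$, the smallest uniformly detectable signal has order $\|\mathbf S\|_F=\sqrt{|\mathcal S|}$. With all edges, it lies between constant multiples of
$$
\|\mathbf S\|_2\qquad\text{and}\qquad\|\mathbf S\|_2\log^2(e|\mathcal S|).
$$
Rectangles attain the first bound and matchings attain the second. Rectangles are exactly the sets whose two norms coincide, so without further assumptions the outside edges do not improve their rate. For a perfect matching of size $n$, the outside edges improve the rate from $\sqrt n$ to $\log^2 n$. We also give the rate, within the same logarithmic factor, under any bound on the coherence of the singular vectors. Our general test uses an exhaustive search. For perfect matchings we determine the best polynomial-time rate at each coherence level, up to $n^{o(1)}$ factors and assuming the planted clique conjecture.

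We now turn to related work. Optimal two-sample network tests have mostly been studied for global hypotheses. Examples include matrix-norm separations (Ghoshdastidar et al., 2020; Dan, 2026), mixed-membership models (Jin et al., 2025), and equality of subspaces (Brahma et al., 2026). Carpentier and Nickl (2015) study detection of an entire low-rank matrix. In submatrix detection the support of the signal is unknown and the null is pure noise (Butucea and Ingster, 2013; Ma and Wu, 2015; Knight and Chhor, 2026). In our problem $\mathcal S$ is known, and the null leaves all entries outside it unrestricted. The top eigenvalue of a weighted graph also appears in detection thresholds for spiked matrices with inhomogeneous or censored entries (see De and Kunisky, 2025). There the graph describes the observations, whereas here it defines the hypothesis.

Inference for linear forms of a low-rank matrix usually assumes incoherence and large singular values (Xia and Yuan, 2021), and Chernozhukov et al. (2023) prove lower bounds when these conditions fail. The closest precedent for our scan is the work of Yan and Levin (2024), who remove coherence from entrywise eigenvector estimation by selecting a set of large coordinates. Their guarantee concerns a rank-one signal with eigenvalue at least of order $\sqrt{n\log n}$. Our upper bounds allow arbitrary singular values. We are not aware of an earlier characterization of the testing rate for arbitrary $\mathcal S$.

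Section 2 sets up the problem and constructs our test. Section 3 states the results, and Section 4 discusses what remains open. Appendix A treats binary edges, and Appendix B contains the proofs.

## 2 Mesoscale testing methodology

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, and fix a nonempty $\mathcal S\subseteq[n]^2$. The matrix $M_{\mathcal S}$ agrees with $M$ on $\mathcal S$ and is zero elsewhere. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Put $x_+=\max(x,0)$ and $L=\log(e|\mathcal S|)$.

Error levels $\alpha,\beta>0$ with $\delta=1-\alpha-\beta>0$ are fixed throughout. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $\beta$ unless stated otherwise.

A variable $\xi$ is *standard sub-Gaussian* if $\mathbb Ee^{s\xi}\le e^{s^2/2}$ for all real $s$. It then has mean zero and variance at most one. Unit-norm linear combinations of independent such variables are again standard sub-Gaussian. A *noisy copy* of $M$ is $M$ plus a matrix of independent standard sub-Gaussian entries.

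### 2.2 The Gaussian edge model

We observe $n\times n$ adjacency matrices $A^{(g)}_1,\dots,A^{(g)}_m$ for $g=1,2$. All entries are independent, $[A^{(g)}_k]_{ij}\sim\mathcal N(\Theta^{(g)}_{ij},\sigma^2)$, and $\sigma$ is known. This describes directed networks with self-loops, or the edges of an undirected network between two disjoint groups of $n$ nodes. With $\bar A^{(g)}$ the sample means, set
$$
Y=\sqrt{\tfrac{m}{2\sigma^2}}\,(\bar A^{(1)}-\bar A^{(2)}),\qquad
\Delta=\sqrt{\tfrac{m}{2\sigma^2}}\,(\Theta^{(1)}-\Theta^{(2)}).
$$
Then $Y-\Delta$ has independent $\mathcal N(0,1)$ entries. Our tests use only $Y$. Since $Y$ is sufficient when $\Theta^{(1)}+\Theta^{(2)}=0$, our lower bounds apply to all tests based on the two samples, including those of MLZ.

For $d\ge1$ and $1\le\mu\le n$, let $\mathcal M(d,\mu)$ be the set of matrices of rank at most $d$ whose compact singular value decomposition $U\Sigma V^\top$ has every row of $U$ and $V$ of squared norm at most $\mu/n$. Thus $\mu$ bounds the usual coherence multiplied by the rank. The choice $\mu=n$ restricts only the rank.

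### 2.3 Valid tests and the minimax separation

A test, possibly randomized, is *valid* if it rejects with probability at most $\alpha$ whenever $\Delta_{\mathcal S}=0$, whatever the other entries of $\Delta$ may be. The *minimax separation* $\psi^*(\mathcal S,d,\mu)$ is the infimum of all $\psi$ for which some valid test has type II error at most $\beta$ at every
$$
\Delta\in\mathcal M(d,\mu)\quad\text{with}\quad\|\Delta_{\mathcal S}\|_F^2\ge\psi .
$$
The signal $\|\Delta_{\mathcal S}\|_F^2$ is the non-centrality parameter $\psi_{\max}$ of MLZ. It is proportional to $m$, so ratios of separations are ratios of required sample sizes.

Put $\kappa=\mu/\sqrt n$ and $\mathcal A=\{a\in[0,\kappa]^n:\|a\|_2\le1\}$, and define
$$
\lambda_\mu(\mathcal S)=\max_{a,b\in\mathcal A}a^\top\mathbf Sb,\qquad \Lambda=1+\lambda_\mu(\mathcal S). \tag{1}
$$
This truncated spectral norm is nondecreasing in $\mu$. It equals $|\mathcal S|/n$ at $\mu=1$, and equals $\|\mathbf S\|_2\ge1$ for $\mu\ge\sqrt n$.

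### 2.4 Testing along a learned direction (Stage II)

Like MLZ, we first learn where to look and then test on independent data. We obtain independence by Gaussian data fission (Rasines and Young, 2023; Leiner et al., 2025), so the first stage may also use the node pairs in $\mathcal S$. Draw independent standard Gaussian matrices $G_1,\dots,G_8$ with average $\bar G$, and put
$$
Y_t=Y/\sqrt8+G_t-\bar G,\qquad t=1,\dots,8.
$$
A covariance calculation shows that these are independent noisy copies of $\Delta/\sqrt8$. In constructing and analyzing our tests we rename this mean $\Delta$, which changes only constants.

A *direction* is a matrix $H$ supported on $\mathcal S$ and computed from $Y_1,\dots,Y_7$. It rejects if
$$
\langle H,Y_8\rangle>\sqrt{2\log(3/\alpha)}\,\|H\|_F. \tag{2}
$$
When $\Delta_{\mathcal S}=0$, this has conditional probability at most $\alpha/3$. Our test uses three directions and rejects if any of them does. It is therefore valid even if its inputs $d$ and $\mu$ are wrong.

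### 2.5 Learning the directions (Stage I)

#### 2.5.1 Splitting the hypothesis set

We begin with row and column scores, which play the role of the weights in Schur's test for the spectral norm.

**Lemma 1.** There are $a,b\in\mathcal A$ with strictly positive entries such that
$$
\sum_{j:(i,j)\in\mathcal S}b_j\le\Lambda a_i\ \text{ if }a_i<\kappa,\qquad
\sum_{i:(i,j)\in\mathcal S}a_i\le\Lambda b_j\ \text{ if }b_j<\kappa .
$$

Let $\mathcal S_1$ contain the pairs of $\mathcal S$ with $b_j\le a_i<\kappa$, let $\mathcal S_2$ contain those with $a_i<b_j<\kappa$, and let $\mathcal S_3$ contain the rest. The set $\mathcal S_3$ is empty when $\mu>\sqrt n$.

A *weighted star forest* is a nonnegative $n\times n$ matrix with at most one nonzero entry in each column, and with every row of Euclidean norm at most one. The next lemma says that $\mathcal S_1$ can be covered, fractionally, by about $\Lambda$ such forests.

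**Lemma 2.** There is a family $\mathcal W$ of at most $|\mathcal S|+1$ weighted star forests supported on $\mathcal S_1$ such that, for every matrix $M$,
$$
\max_{W\in\mathcal W}\sum_{i,j}W_{ij}M_{ij}^2\ge\frac{\|M_{\mathcal S_1}\|_F^2}{4\Lambda}.
$$

#### 2.5.2 Scanning the forests

A *candidate* is a pair $F=(W,\mathcal I)$, where $W\in\mathcal W$ and $\mathcal I$ is a nonempty set of nonzero rows of $W$. For a given candidate write
$$
k=|\mathcal I|,\qquad J_i=\{j:W_{ij}>0\},\qquad w_j=\sum_{i\in\mathcal I}W_{ij}.
$$
The sets $J_i$ are disjoint, $w_j\le1$, and $\sum_{j\in J_i}w_j^2\le1$.

Let $M^F$ be the $k\times n$ matrix formed by the rows $\mathcal I$ of $M$, with column $j$ multiplied by $\sqrt{w_j}$. For a matrix $N$ with rows indexed by $\mathcal I$, put $N[i]=(N_{ij})_{j\in J_i}$. Low rank helps on a star forest because
$$
\sum_{i\in\mathcal I}\|N[i]\|_2\le\|N\|_*\le\operatorname{rank}(N)\,\|N\|_2. \tag{3}
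$$
Indeed, the left side is the inner product of $N$ with a matrix whose rows have disjoint supports and norm at most one. That matrix has spectral norm at most one. We therefore need only bound errors in spectral norm, which requires neither an eigengap nor incoherence.

The direction $H_1$ is computed as follows, with $H_1=0$ if there are no candidates.

1. For each candidate, let $P$ project onto the leading $\min(d,k)$ eigenvectors of $Y_1^F(Y_2^F)^\top+Y_2^F(Y_1^F)^\top$.
2. For each candidate and $i\in\mathcal I$, set $\hat s_i=\langle(PY_3^F)[i],(PY_4^F)[i]\rangle_+^{1/2}$. Select a candidate maximizing $k^{-1/2}\sum_i\hat s_i$.
3. For the selected candidate, with $t_0=\log(12|\mathcal S|/\beta)$, set
$$
\bar s_i=\langle(PY_5^F)[i],(PY_6^F)[i]\rangle_+^{1/2}+9\sqrt{P_{ii}t_0}.
$$
4. Set $[H_1]_{ij}=\sqrt{w_j}\,[PY_7^F]_{ij}/\bar s_i$ for $i\in\mathcal I$ and $j\in J_i$, with $0/0=0$. All other entries are zero.

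The direction $H_2$ is built from $\mathcal S_2$ in the same way, with rows and columns interchanged.

#### 2.5.3 Plug-in directions

On $\mathcal S_3$ we estimate $\Delta$ directly, using the coherence bound.

**Lemma 3.** There are spectral estimators, computed from $Y_1,Y_2,Y_3$ in polynomial time, with the following guarantees for all $\Delta\in\mathcal M(d,\mu)$.

(a) The first satisfies $\mathbb E(\widehat\Delta_{ij}-\Delta_{ij})^2\lesssim d\kappa^2$ for every $(i,j)$.

(b) Given $\mathcal T\subseteq[n]^2$ lying in $q\ge1$ columns, with at most $D$ pairs in each, the second satisfies $\mathbb E\|(\widehat\Delta-\Delta)_{\mathcal T}\|_F^2\lesssim dD(1+\kappa\sqrt q)$.

The direction $H_3$ is supported on $\mathcal S_3$. On pairs with $a_i=b_j=\kappa$ it equals the estimator in (a). Next, let $D_j$ count the pairs of $\mathcal S$ in column $j$ with $a_i=\kappa>b_j$. Group these pairs by the value of $\lfloor\log_2D_j\rfloor$, and use (b) on each group. Pairs with $b_j=\kappa>a_i$ are treated symmetrically.

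## 3 Theoretical guarantees

All results in this section concern the model of Section 2.2.

### 3.1 Arbitrary hypothesis sets

As a benchmark, low rank alone never improves on the basic chi-squared test if the outside edges are discarded. This is a routine extension of the familiar fact for a whole matrix (cf. Carpentier and Nickl, 2015).

**Proposition 1.** For all $\mathcal S$, $d$ and $\mu$, the minimax separation among valid tests that use only $Y_{\mathcal S}$ is $\asymp\sqrt{|\mathcal S|}$.

Our main result describes what changes when all edges are available.

**Proposition 2.** For all $n\ge1$, all nonempty $\mathcal S\subseteq[n]^2$, all $d\ge1$ and all $1\le\mu\le n$,
$$
1+\lambda_\mu(\mathcal S)\ \lesssim\ \psi^*(\mathcal S,d,\mu)\ \lesssim\ d^2\,\{1+\lambda_\mu(\mathcal S)\}\log^2(e|\mathcal S|).
$$
The test of Section 2 achieves the upper bound. In particular, when only the rank is restricted,
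$$
\|\mathbf S\|_2\ \lesssim\ \psi^*(\mathcal S,d,n)\ \lesssim\ d^2\,\|\mathbf S\|_2\log^2(e|\mathcal S|).
$$

For fixed $d$ and unrestricted coherence, the outside edges therefore reduce the required sample size by the factor $\|\mathbf S\|_F/\|\mathbf S\|_2$, up to logarithms. Table 1 gives examples. When all rows and columns contain equally many tested pairs, $\lambda_\mu$ does not depend on $\mu$, so incoherence changes the rate by at most a logarithmic factor.

| Hypothesis set | Basic test | $\lambda_\mu$ for $\mu\ge\sqrt n$ | $\lambda_1$ |
|---|---|---|---|
| $r\times c$ rectangle | $\sqrt{rc}$ | $\sqrt{rc}$ | $rc/n$ |
| All pairs within $K$ equal groups | $n/\sqrt K$ | $n/K$ | $n/K$ |
| $D$ pairs in every row and column | $\sqrt{nD}$ | $D$ | $D$ |
| Perfect matching | $\sqrt n$ | $1$ | $1$ |

*Table 1: The rate of the basic test, and the quantity governing the minimax rate.*

The oracle test of MLZ has at most $d^2$ numerator degrees of freedom, so for fixed $d$ it needs only a bounded signal. Since $\lambda_\mu(\mathcal S)\ge|\mathcal S|/n$, no valid test matches this uniformly over $\mathcal M(d,\mu)$ when $|\mathcal S|/n\to\infty$.

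### 3.2 Sharpness of the two bounds

For fixed $d$, rectangles attain the lower bound of Proposition 2 at every coherence level.

**Proposition 3.** If $\mathcal S$ is an $r\times c$ rectangle, then $\Lambda\lesssim\psi^*(\mathcal S,d,\mu)\lesssim d\Lambda$, where
$$
\Lambda=1+\min\Big(\sqrt r,\frac{\mu r}{\sqrt n}\Big)\min\Big(\sqrt c,\frac{\mu c}{\sqrt n}\Big).
$$
The upper bound is achieved in polynomial time.

Sets of bounded degree attain the upper bound. A *matching* is a set of pairs with distinct rows and distinct columns.

**Proposition 4.** If $\mathcal S$ contains a matching of size $\nu\ge1$, then $\psi^*(\mathcal S,1,n)\gtrsim\log^2(e\nu)$. Consequently, if $\mathcal S$ has at most $D$ pairs in each row and column, then
$$
\psi^*(\mathcal S,d,n)\asymp\log^2(e|\mathcal S|),
$$
with constants that also depend on $d$ and $D$.

One logarithm pays for not knowing which nodes carry the signal. The other arises because the signal can be spread over logarithmically many scales that are jointly undetectable.

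### 3.3 Polynomial-time tests

The scan in Section 2.5.2 may examine exponentially many candidates. To show that its guarantee is out of reach for efficient tests, we use the planted clique conjecture in the form of Brennan et al. (2019, Conjecture 3.1). As there, exact real arithmetic and Gaussian sampling are allowed.

**Assumption 1 (planted clique conjecture).** Suppose $\limsup_N\log_Nk_N<1/2$. Consider testing $G(N,1/2)$ against the same graph with a uniformly placed clique of size $k_N$. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities has limit inferior at least one.

After relabeling columns, any perfect matching is the diagonal.

**Proposition 5.** Let $\mathcal S=\{(i,i):i\in[n]\}$.

(a) A valid polynomial-time test has type II error at most $\beta$ at every $\Delta\in\mathcal M(d,\mu)$ with $\|\Delta_{\mathcal S}\|_F^2\ge C\min(d\mu,\sqrt n)$.

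(b) Suppose Assumption 1 holds. Fix $\epsilon\in(0,1/2)$ and integers $1\le\mu_n\le n$ computable in time polynomial in $n$. No sequence of valid polynomial-time tests has, for all large $n$, type II error at most $\beta$ at every $\Delta\in\mathcal M(1,\mu_n)$ with $\|\Delta_{\mathcal S}\|_F^2\ge n^{-\epsilon}\min(\mu_n,\sqrt n)$.

For a perfect matching and fixed rank, the statistical rate is thus $O(\log^2n)$ at every coherence level. Under Assumption 1, the polynomial-time rate is $\min(\mu,\sqrt n)$ up to $n^{o(1)}$ factors.

## 4 Discussion and future work

For Gaussian edges and alternatives of bounded rank, the minimax difficulty of a mesoscale hypothesis is described by the single quantity (1), up to a squared logarithm that cannot be reduced in general. The largest gains from outside edges occur for hypothesis sets scattered over many nodes.

Several questions remain. We do not know the optimal dependence on $d$, or the exact logarithmic factor for each $\mathcal S$. We have determined the polynomial-time rate only for rectangles and, conditionally, for perfect matchings. Finally, Appendix A treats binary networks only in the worst case over edge probabilities, and sparse networks should allow smaller separations.

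## Appendix A: Extension to binary edges

**Proposition 6.** Suppose all edges are independent Bernoulli variables, the networks within each sample are identically distributed, and $m\ge8$. Put $\Delta=2\sqrt m\,(\mathbb EA^{(1)}_1-\mathbb EA^{(2)}_1)$, and define $\psi^*$ as before, taking the worst case over edge probabilities. Then the bounds of Proposition 2 hold.

*Proof.* The upper bound in Appendix B.4 uses only eight independent noisy copies. Take eight disjoint batches of $m'=\lfloor m/8\rfloor\ge m/16$ networks from each sample. By Hoeffding's lemma, $\sqrt{2m'}$ times each difference of batch means is a noisy copy of $\sqrt{m'/(2m)}\,\Delta$.

For the lower bound, set all edge probabilities in the second sample to $1/2$ and use the two constructions in Appendix B.3. Their entries are at most one in absolute value, so they define legitimate probabilities. Both perturb only entries at which the null difference is zero. The null expectation of the product of two likelihood ratios is therefore $\prod_{i,j}(1+\Xi_{ij}\Xi'_{ij}/m)^m\le e^{\langle\Xi,\Xi'\rangle}$, and the proof of Lemma 6 applies. ∎

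## Appendix B: Technical proofs

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $M=\mathbf S+n^{-1}\mathbf 1\mathbf 1^\top$, and let $(a,b)$ maximize $a^\top Mb$ over $\mathcal A^2$. The maximum lies in $(0,\Lambda]$. Hence $b\ne0$, and $g=Mb$ has strictly positive entries.

The vector $a$ maximizes $g^\top a$ over $\mathcal A$. By Lagrange duality there is $\eta\ge0$ with $\eta\|a\|_2^2=\eta$ such that $a$ maximizes $g^\top a-\eta\|a\|_2^2/2$ over $[0,\kappa]^n$. Thus $a_i=\min(\kappa,g_i/\eta)>0$, where $g_i/0=\infty$. In particular $g_i\ge\eta a_i$, with equality if $a_i<\kappa$.

It follows that $\eta=\eta\|a\|_2^2\le g^\top a\le\Lambda$. So $[\mathbf Sb]_i\le g_i\le\Lambda a_i$ whenever $a_i<\kappa$. The argument for $b$ is symmetric. ∎

*Proof of Lemma 2.* For $(i,j)\in\mathcal S_1$ put $\omega_{ij}=b_j/a_i\le1$ and $\pi_{ij}=1/(\Lambda\omega_{ij})$. By Lemma 1, with sums restricted to $\mathcal S_1$,
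$$
\sum_i\pi_{ij}\le1,\qquad\sum_j\pi_{ij}\omega_{ij}^2\le1 .
$$
Let each column independently select at most one pair, choosing $(i,j)$ with probability $\pi_{ij}$. Keep row $i$ if its selected pairs satisfy $\sum_j\omega_{ij}^2\le3$. Set $W_{ij}=\omega_{ij}/\sqrt3$ on the selected pairs of kept rows, and zero elsewhere. Then $W$ is a weighted star forest.

Given that $(i,j)$ is selected, the sum of $\omega_{ij'}^2$ over the other selected pairs in row $i$ has mean at most one. By Markov's inequality, the row is kept with conditional probability at least $1/2$. Therefore
$$
\mathbb EW_{ij}\ge\frac{\pi_{ij}\omega_{ij}}{2\sqrt3}\ge\frac1{4\Lambda}.
$$
By Carathéodory's theorem, $\mathbb EW$ is a convex combination of at most $|\mathcal S_1|+1$ realizations of $W$. These form $\mathcal W$, and the claim follows by averaging. ∎

### B.2 Proof of Lemma 3

We first prove two concentration lemmas by standard methods. Both are used again for the scan.

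**Lemma 4.** Let the variables $\xi_j,\xi'_j$ all be independent and standard sub-Gaussian. Let $x_j\in\mathbb R$ and $w_j\in[0,1]$, with $\sum_jw_j^2\le v$. Put
$$
g=\sum_jw_jx_j^2,\qquad\hat g=\sum_jw_j(x_j+\xi_j)(x_j+\xi'_j).
$$
For $t>0$, with probability at least $1-2e^{-t}$,
$$
|\hat g-g|\le2\sqrt{tv}+2\sqrt{2tg}+4t. \tag{4}
$$
If $v=1$, then $\zeta=|\hat g_+^{1/2}-g^{1/2}|$ satisfies $\mathbb P(\zeta>9\sqrt t)\le2e^{-t}$ for $t\ge1$. Hence $\mathbb Ee^{\zeta^2/C_0}\le2$ for an absolute constant $C_0$.

*Proof.* Let $\gamma$ be an independent standard normal variable. For $|u|\le1/2$ and real $y$,
$$
\mathbb Ee^{y\xi+u^2\xi^2/2}=\mathbb Ee^{(y+u\gamma)\xi}\le\mathbb Ee^{(y+u\gamma)^2/2}=(1-u^2)^{-1/2}e^{y^2/\{2(1-u^2)\}}.
$$
Integrating out $\xi'$ and then taking $y=u(1+u)x$ gives
$$
\mathbb Ee^{u\{(x+\xi)(x+\xi')-x^2\}}\le\mathbb Ee^{ux\xi+u^2(x+\xi)^2/2}\le(1-u^2)^{-1/2}e^{u^2x^2/(1-u)}\le e^{u^2(1+2x^2)}.
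$$
With $u=sw_j$ we obtain $\mathbb Ee^{s(\hat g-g)}\le e^{s^2(v+2g)}$ for $|s|\le1/2$. Chernoff's bound with $|s|=\min\{1/2,\sqrt{t/(v+2g)}\}$ yields (4).

If $v=1$ and $t\ge1$, then (4) gives $|\hat g_+-g|\le6t+3\sqrt{tg}$. For $g\ge t$ this gives $\zeta\le|\hat g_+-g|/\sqrt g\le9\sqrt t$. For $g<t$ it gives $\zeta^2\le|\hat g_+-g|\le9t$. The last claim follows by integrating the tail. ∎

**Lemma 5.** Let $X,X'$ be independent noisy copies of a $k\times n$ matrix $M$ of rank at most $d$. Let $\Omega=\operatorname{diag}(w)$, where $w\in[0,1]^n$ and $\|w\|_2^2\le v$. Let $P$ project onto the leading $\min(d,k)$ eigenvectors of $\widehat G=(X\Omega X'^\top+X'\Omega X^\top)/2$. For $t\ge k$, with probability at least $1-e^{-t}$,
$$
\|(I_k-P)M\Omega^{1/2}\|_2^2\le32\sqrt{tv}+384t .
$$

*Proof.* We may assume $k>d$. Put $G=M\Omega M^\top$ and $\rho=16\sqrt{tv}+192t$. For a fixed unit vector $u$, apply (4) at level $4t$ with $g=u^\top Gu$. Since $2\sqrt{8tg}\le g/4+32t$, with probability at least $1-2e^{-4t}$,
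$$
|u^\top(\widehat G-G)u|\le\tfrac14u^\top(G+\rho I_k)u .
$$
By homogeneity the same holds for any fixed $u$.

Let $N=(G+\rho I_k)^{-1/2}$. Apply the last display to $u=Ny$, with $y$ ranging over a $1/4$-net of the unit sphere of size at most $9^k$. The spectral norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on such a net (Vershynin, 2018, Chapter 4). Since $2\cdot9^ke^{-4t}\le e^{-t}$, with probability at least $1-e^{-t}$ we have $\|N(\widehat G-G)N\|_2\le1/2$. Equivalently,
$$
\tfrac12G-\tfrac\rho2I_k\preceq\widehat G\preceq\tfrac32G+\tfrac\rho2I_k .
$$
As $G$ has rank at most $d$, the $(d+1)$st largest eigenvalue of $\widehat G$ is at most $\rho/2$. Every unit vector $u$ with $Pu=0$ therefore satisfies $u^\top Gu\le2u^\top\widehat Gu+\rho\le2\rho$. ∎

*Proof of Lemma 3.* (a) We use a thresholded version of the matrix $\widehat{\mathbb T}$ of MLZ; see also Cai et al. (2016). Keep those of the $d$ leading singular components of $Y_1$ whose singular value is at least $\sqrt n$, and let $R$ be the pseudoinverse of their sum. Set $\widehat\Delta=Y_2RY_3$.

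Write $Z=Y_1-\Delta$ and $z=1+\|Z\|_2/\sqrt n$. With probability at least $1-2e^{-t^2}$ we have $\|Z\|_2\le C(\sqrt n+t)$ (Vershynin, 2018, Theorem 4.4.5), so $\mathbb Ez^4\lesssim1$.

By construction $\|R\|_2\le n^{-1/2}$ and $\|R\|_F^2\le d/n$. The matrices $Y_1R$ and $RY_1$ are orthogonal projections, so $\|\Delta R\|_2\le z$ and $\|R\Delta\|_2\le z$. By Weyl's inequality, $\|Y_1-Y_1RY_1\|_2\le\max(\sqrt n,\|Z\|_2)$. The identity
$$
\Delta-\Delta R\Delta=(Y_1-Y_1RY_1)-Z+ZRY_1+\Delta RZ
$$
now gives $\|\Delta-\Delta R\Delta\|_2\le4z^2\sqrt n$.

The row and column spaces of $\Delta-\Delta R\Delta$ lie in those of $\Delta$. Each of its entries is thus at most $(\mu/n)\,4z^2\sqrt n=4z^2\kappa$ in absolute value. This bounds the bias of $\widehat\Delta_{ij}$ given $Y_1$. With $e_i$ the coordinate vectors, the conditional variance is at most
$$
\|R\Delta e_j\|_2^2+\|e_i^\top\Delta R\|_2^2+\|R\|_F^2\le(2z^2\mu+d)/n .
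$$
Since $1/n\le\mu/n\le\kappa^2$, the claim follows.

(b) Let $J$ be the set of $q$ columns, and let the subscript $J$ denote restriction to them. Apply Lemma 5 to $(Y_{1,J})^\top$ and $(Y_{2,J})^\top$, with $\Omega=I_n$ and $v=n$. This gives a $q\times q$ projection $Q$ of rank at most $d$. Integrating the tail shows that $E=\Delta_J(I_q-Q)$ satisfies $\mathbb E\|E\|_2^2\lesssim\sqrt{qn}$.

Estimate $\Delta_J$ by $Y_{3,J}Q$. Given $Q$, entry $(i,j)$ has bias $-E_{ij}$ and variance at most $Q_{jj}$. The columns of $E$ lie in the column space of $\Delta$, so $E_{ij}^2\le(\mu/n)\|Ee_j\|_2^2$. The risk on $\mathcal T$ is therefore at most
$$
D\{(\mu/n)\,d\,\mathbb E\|E\|_2^2+d\}\lesssim dD(1+\kappa\sqrt q).\qquad∎
$$

### B.3 Proofs of Proposition 1 and the lower bound in Proposition 2

We use the second moment method (Ingster and Suslina, 2003).

**Lemma 6.** Let $\Delta_0$ vanish on $\mathcal S$. Let $\Xi$ be a random matrix with finitely many values, and let $\Xi'$ be an independent copy. If
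$$
\mathbb Ee^{\langle\Xi,\Xi'\rangle}\le1+\delta^2, \tag{5}
$$
then every valid test has type II error greater than $\beta$ at some realization of $\Delta_0+\Xi$.

Condition (5) holds for $\Xi_{ij}=\varepsilon_i\eta_j\sqrt{M_{ij}}$, where the $\varepsilon_i,\eta_j$ are independent uniform signs and $M$ is a nonnegative matrix with $\|M\|_F^2\le\delta^2/2$.

*Proof.* The left side of (5) is one plus the chi-squared divergence of the mixture from the law of $Y$ under $\Delta_0$. Their total variation distance is thus at most $\delta/2$. The average power is at most $\alpha+\delta/2<1-\beta$.

For the second claim, $\langle\Xi,\Xi'\rangle$ is distributed as $\varepsilon^\top M\eta$. Replacing $\varepsilon$ and then $\eta$ by standard Gaussian vectors can only increase the exponential moment. Hence
$$
\mathbb Ee^{\varepsilon^\top M\eta}\le\det(I_n-M^\top M)^{-1/2}\le(1-\|M\|_F^2)^{-1/2}\le1+\delta^2.\qquad∎
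$$

*Proof of Proposition 1.* The statistic $\|Y_{\mathcal S}\|_F^2$ has mean $|\mathcal S|+\psi$ and variance $2|\mathcal S|+4\psi$, where $\psi=\|\Delta_{\mathcal S}\|_F^2$. Chebyshev's inequality gives the upper bound.

For the lower bound, take $\Delta=\sqrt\theta\,\varepsilon\eta^\top\in\mathcal M(1,1)$ with $\theta=\delta/\sqrt{2|\mathcal S|}$. Its signal is $\delta\sqrt{|\mathcal S|/2}$. A test using only $Y_{\mathcal S}$ has the same power at $\Delta$ and $\Delta_{\mathcal S}$. Apply Lemma 6 with $\Delta_0=0$ and $M=\theta\mathbf S$. ∎

*Proof of the lower bound in Proposition 2.* Let $a,b$ attain the maximum in (1). Put $a'_i=\max(a_i,n^{-1/2})$, and define $b'$ likewise. Then $\|a'\|_2^2\le2$, $\sum_ia'_i\ge\sqrt n$ and $a'_i\le\kappa$, and the same holds for $b'$.

Apply Lemma 6 with $\Delta_0=0$ and $M=(\delta/3)a'b'^\top$, which satisfies $\|M\|_F^2\le4\delta^2/9$. Every realization of $\Xi$ has rank one. The squared entries of its left singular vector are $a'_i/\sum_la'_l\le\mu/n$, and similarly on the right. Thus $\Xi\in\mathcal M(1,\mu)$. Since $\|\Xi_{\mathcal S}\|_F^2\ge\delta\lambda_\mu(\mathcal S)/3$, we get $\psi^*\ge\delta\lambda_\mu(\mathcal S)/3$.

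Next take a constant matrix $\Delta\in\mathcal M(1,1)$ with $\|\Delta_{\mathcal S}\|_F^2=\delta^2/2$. Lemma 6 applies with $\Xi=\Delta_{\mathcal S}$ and $\Delta_0=\Delta-\Delta_{\mathcal S}$, because $e^{\delta^2/2}\le1+\delta^2$. Thus $\psi^*\ge\delta^2/2$. ∎

### B.4 Proof of the upper bound in Proposition 2

Put $\tau=\sqrt{2\log(3/\alpha)}+\sqrt{2\log(2/\beta)}$. Say that a direction $H$ *succeeds* if, with probability at least $1-\beta/2$, it is nonzero and $\langle H,\Delta\rangle\ge\tau\|H\|_F$. In that case (2) rejects with probability at least $1-\beta$, by the sub-Gaussian tail bound applied to $Y_8$.

Suppose $H$ is supported on $\mathcal T\subseteq\mathcal S$. Then
$$
H\text{ succeeds whenever }\ \|\Delta_{\mathcal T}\|_F^2\ge\max\{9\tau^2,\ (8/\beta)\,\mathbb E\|H-\Delta_{\mathcal T}\|_F^2\}. \tag{6}
$$
Indeed, Markov's inequality gives $\|H-\Delta_{\mathcal T}\|_F\le\|\Delta_{\mathcal T}\|_F/2$ with probability at least $1-\beta/2$. On that event $\langle H,\Delta\rangle\ge\|\Delta_{\mathcal T}\|_F^2/2$ and $\|H\|_F\le3\|\Delta_{\mathcal T}\|_F/2$.

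The main step is the analysis of the scan.

**Lemma 7.** If $\Delta$ has rank at most $d$ and $\|\Delta_{\mathcal S_1}\|_F^2\ge Cd^2\Lambda L^2$ for a sufficiently large $C$, then $H_1$ succeeds.

*Proof.* For each candidate define $s_i=\|(P\Delta^F)[i]\|_2$ and $E=\Delta^F-P\Delta^F$. Note that $\sum_iP_{ii}\le d$. Put
$$
\Gamma=\max_F\,k^{-1/2}\sum_{i\in\mathcal I}\|\Delta^F[i]\|_2 .
$$

*Step 1: some candidate carries a large signal.* Choose $W$ from Lemma 2 for $M=\Delta$. Sort the numbers $(\sum_jW_{ij}\Delta_{ij}^2)^{1/2}$, over the nonzero rows of $W$, as $x_1\ge x_2\ge\cdots$. The candidate formed by the first $k$ rows shows that $\sqrt k\,x_k\le\Gamma$. There are at most $|\mathcal S|$ nonzero rows, so
$$
\frac{\|\Delta_{\mathcal S_1}\|_F^2}{4\Lambda}\le\sum_kx_k^2\le\Gamma^2\sum_{k\le|\mathcal S|}\frac1k\le\Gamma^2L. \tag{7}
$$

*Step 2: the selected candidate is nearly as good.* Fix a candidate, and let $t=\{2+\log(24/\beta)\}kL$. By Lemma 5 with $v=k$, and by (3), with probability at least $1-e^{-t}$,
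$$
\sum_i\|E[i]\|_2\le d\|E\|_2\lesssim d\sqrt{kL}. \tag{8}
$$

Condition on $Y_1,Y_2$, so that $P$ is fixed. Row $i$ of $P$ has squared norm $P_{ii}$. The noise in $[PY_3^F]_{ij}$ is therefore $\sqrt{w_jP_{ii}}$ times a standard sub-Gaussian variable, independently across columns, and likewise for $Y_4$. Lemma 4 with $v=1$ gives
$$
|\hat s_i-s_i|=\sqrt{P_{ii}}\,\zeta_i,\qquad\mathbb Ee^{\zeta_i^2/C_0}\le2,
$$
where $\zeta_i=0$ if $P_{ii}=0$. The $\zeta_i$ are independent because the sets $J_i$ are disjoint. Hence $\mathbb P(\sum_i\zeta_i^2>2C_0t)\le2^ke^{-2t}\le e^{-t}$. Outside this event, the Cauchy–Schwarz inequality gives
$$
\sum_i|\hat s_i-s_i|\lesssim\sqrt{dkL}. \tag{9}
$$

At most $(|\mathcal S|+1)|\mathcal S|^k\le e^{2kL}$ candidates have $k$ rows. So (8) and (9) hold for all candidates, except with probability at most $2\sum_{k\ge1}(\beta/24)^k\le\beta/6$. On this event, every criterion $k^{-1/2}\sum_i\hat s_i$ is within $Cd\sqrt L$ of both $k^{-1/2}\sum_is_i$ and $k^{-1/2}\sum_i\|\Delta^F[i]\|_2$. The selected candidate thus satisfies (8) and
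$$
\sum_is_i\ge\sqrt k\,(\Gamma-Cd\sqrt L). \tag{10}
$$

*Step 3: the normalizers are upper confidence bounds.* The copies $Y_5,Y_6$ are independent of the selection. By Lemma 4 and a union bound, except with probability at most $2|\mathcal S|e^{-t_0}=\beta/6$,
$$
\max(s_i,\sqrt{P_{ii}})\le\bar s_i\le s_i+18\sqrt{P_{ii}t_0}\qquad\text{for all }i\in\mathcal I. \tag{11}
$$

*Step 4: the direction is aligned with $\Delta$.* Condition on $Y_1,\dots,Y_6$, and assume (8), (10) and (11). Rows with $P_{ii}=0$ have $s_i=0$ and contribute nothing to $H_1$, so we omit them. We have
$$
\langle H_1,\Delta\rangle=\sum_i\langle(PY_7^F)[i],\Delta^F[i]\rangle/\bar s_i .
$$
Using $s_i^2/\bar s_i\ge2s_i-\bar s_i$, $\sum_i\sqrt{P_{ii}}\le\sqrt{dk}$ and $t_0\lesssim L$, we obtain
$$
\mathbb E\langle H_1,\Delta\rangle\ge\sum_i\frac{s_i^2-s_i\|E[i]\|_2}{\bar s_i}\ge\sum_i\big(2s_i-\bar s_i-\|E[i]\|_2\big)\ge\sqrt k\,(\Gamma-Cd\sqrt L).
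$$
The entries of $PY_7^F$ that enter $H_1$ lie in distinct columns. They are independent, with variances at most $w_jP_{ii}$. Since $\|\Delta^F[i]\|_2\le s_i+\|E[i]\|_2$,
$$
\operatorname{Var}\langle H_1,\Delta\rangle\le\sum_i\frac{P_{ii}\|\Delta^F[i]\|_2^2}{\bar s_i^2}\le2d+2\sum_i\|E[i]\|_2^2\lesssim d^2kL .
$$
Since $w_j\le1$ and $\sum_{j\in J_i}w_j^2\le1$,
$$
\mathbb E\|H_1\|_F^2\le\sum_i\frac{s_i^2+P_{ii}}{\bar s_i^2}\le2k .
$$
By Chebyshev's and Markov's inequalities, except with probability at most $\beta/6$,
$$
\langle H_1,\Delta\rangle\ge\sqrt k\,(\Gamma-Cd\sqrt L)\qquad\text{and}\qquad\|H_1\|_F\le C\sqrt k .
$$
By (7) and the hypothesis, $\Gamma$ is at least a sufficiently large multiple of $d\sqrt L$. Hence $H_1\ne0$ and $\langle H_1,\Delta\rangle\ge\tau\|H_1\|_F$. The three failure probabilities sum to at most $\beta/2$. ∎

*Proof of the upper bound.* By symmetry, Lemmas 2 and 7 also hold for $\mathcal S_2$ and $H_2$. We next bound the risk of $H_3$.

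Since $a^\top\mathbf Sb\le\Lambda$, at most $\Lambda/\kappa^2$ pairs of $\mathcal S$ have $a_i=b_j=\kappa$. By Lemma 3(a), their total risk is $\lesssim d\Lambda$.

For pairs with $a_i=\kappa>b_j$, Lemma 1 gives $\kappa D_j\le\Lambda b_j$. Thus $D_j\le\Lambda$ and $\kappa^2\sum_jD_j^2\le\Lambda^2$. A group of $q\ge1$ columns with $2^l\le D_j<2^{l+1}$ therefore has $2^l\le\Lambda$ and $2^l\kappa\sqrt q\le\Lambda$. By Lemma 3(b), its risk is $\lesssim d\Lambda$. There are at most $1+\log_2|\mathcal S|\le2L$ groups. The remaining pairs are symmetric, so
$$
\mathbb E\|H_3-\Delta_{\mathcal S_3}\|_F^2\lesssim d\Lambda L .
$$

Now suppose $\|\Delta_{\mathcal S}\|_F^2\ge Cd^2\Lambda L^2$ with $C$ large. One of $\mathcal S_1,\mathcal S_2,\mathcal S_3$ carries at least a third of this signal. The corresponding direction succeeds, by Lemma 7 or by (6). ∎

### B.5 Proof of Proposition 3

The largest possible sum of $r$ coordinates of a vector in $\mathcal A$ is $\min(\sqrt r,\kappa r)$. This gives the formula for $\Lambda$, and Proposition 2 gives the lower bound. For the upper bound, assume by symmetry that $r\le c$.

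If $\kappa\sqrt c\le1$, then $\lambda_\mu=\kappa^2rc$, and we use Lemma 3(a) and (6).

If $\kappa\sqrt r\le1<\kappa\sqrt c$, then $\lambda_\mu=\kappa r\sqrt c$, and we use Lemma 3(b) with $q=c$ and $D=r$, followed by (6).

If $\kappa\sqrt r>1$, then $\lambda_\mu=\sqrt{rc}$, and we use the chi-squared test of Proposition 1. ∎

### B.6 Proof of Proposition 4

Relabel rows and columns so that the matching is $\{(i,i):i\le\nu\}$. Since $\psi^*\ge\delta^2/2$, it suffices to treat large $\nu$. Put $K=\lfloor\nu^{1/4}\rfloor$ and $\theta=(\log\nu)/16$.

Form $x\in\mathbb R^n$ by placing the values $(\theta/l)^{1/4}$, $l=1,\dots,K$, at distinct uniformly random positions in $[\nu]$, with zeros elsewhere. The rank-one matrix $\Xi=xx^\top$ satisfies
$$
\|\Xi_{\mathcal S}\|_F^2\ge\sum_ix_i^4\ge\theta\log(K+1)\ge\frac{\log^2\nu}{64}.
$$

Let $x'$ be an independent copy of $x$, and let $N$ be the size of the intersection of their supports. By the Cauchy–Schwarz inequality,
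$$
\langle\Xi,\Xi'\rangle=\langle x,x'\rangle^2\le\Big(\sum_{l\le N}\sqrt{\theta/l}\Big)^2\le4\theta N .
$$
Since $\mathbb E\binom Nh\le\binom Kh(K/\nu)^h$ and $e^{4\theta}=\nu^{1/4}$,
$$
\mathbb Ee^{\langle\Xi,\Xi'\rangle}\le\mathbb E(1+\nu^{1/4})^N\le(1+K\nu^{-3/4})^K\le\exp(\nu^{-1/4}).
$$
This satisfies (5) for large $\nu$, and Lemma 6 with $\Delta_0=0$ proves the first claim.

If $\mathcal S$ has at most $D$ pairs in each row and column, a greedy choice gives $\nu\ge|\mathcal S|/(2D)$, and $\|\mathbf S\|_2\le D$. The second claim follows from the first and Proposition 2. ∎

### B.7 Proof of Proposition 5

For (a), Lemma 3(b) with $q=n$ and $D=1$ gives risk $\lesssim d\mu$. Use this estimator with (6) if $d\mu\le\sqrt n$, and the chi-squared test otherwise.

For (b), we combine known reduction techniques. These are diagonal planting (Brennan et al., 2019), a change of measure from Bernoulli to Gaussian variables (Ma and Wu, 2015; Brennan et al., 2018), and a rotation in the spirit of reflection cloning (Brennan et al., 2018).

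Suppose the tests exist. Proposition 2 forces $n^{-\epsilon}\mu_n\gtrsim1$, so $\mu_n\ge2\log^2n$ for large $n$. Let $N$ be a large power of two, $n=4N$, and $k=\lceil n^{1/2-\epsilon/3}\rceil$. We transform a planted clique instance on $N$ vertices. Let $\mathcal K$ denote the clique, which has size $k$ under the alternative and is empty under the null.

*Step 1: plant the diagonal.* Add $3N$ vertices, and make each new pair an edge independently with probability $1/2$. Draw $T\sim\operatorname{Bin}(n,1/2)$. Put loops on all original vertices and on $(T-N)_+$ new ones. Then permute all vertices uniformly.

Given the relabeled clique $\mathcal K$, the loop set is independent of the other edges, and is a uniformly random superset of $\mathcal K$ of size $\max(T,N)$. We have $\mathbb P(T<N)\to0$. A unit shift of $\operatorname{Bin}(n-k,1/2)$ changes its law by $O(n^{-1/2})$ in total variation. So $T$ and $k+\operatorname{Bin}(n-k,1/2)$ are at distance $O(k/\sqrt n)=o(1)$.

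Up to total variation $o(1)$, we therefore have a symmetric matrix equal to one on $\mathcal K\times\mathcal K$, whose other entries on and above the diagonal are independent fair bits.

*Step 2: make the entries Gaussian.* Let $\theta=(100\log n)^{-1/2}$, let $\varphi$ be the standard normal density, and put $f(x)=e^{\theta x-\theta^2/2}$. For $i\le j$, draw $X_{ij}$ from the density $f\varphi$ if the bit is one, and from $(2-f)_+\varphi/(1+\gamma)$ if it is zero. Here
$$
\gamma=\int(f-2)_+\varphi\le\mathbb P\{\mathcal N(\theta,1)>(\log2)/\theta\}\le n^{-18}.
$$
A one becomes an $\mathcal N(\theta,1)$ variable. A fair bit acquires a density at least $\varphi/(1+\gamma)$, so its law is within $\gamma$ of $\mathcal N(0,1)$. The second density can be sampled by rejection from $\varphi$, with acceptance probability at least $1/2$. Stopping after $n$ attempts adds an error of at most $2^{-n}$ per entry.

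With fresh standard normal variables $\xi_{ij}$, set $Y_{ij}=(X_{ij}+\xi_{ij})/\sqrt2$ for $i\le j$, and $Y_{ji}=(X_{ij}-\xi_{ij})/\sqrt2$ for $i<j$. Up to total variation $o(1)$, and given $\mathcal K$, the matrix $Y$ follows our model with mean $(\theta/\sqrt2)\mathbf 1_{\mathcal K}\mathbf 1_{\mathcal K}^\top$.

*Step 3: reduce the coherence.* Let $h\ge1$ be the smallest power of two with $h\ge n\log^2n/(k\mu_n)$. Either $h=1$ or $h\le2n\log^2n/(k\mu_n)$, and in both cases $kh\le n$. Let $O$ be block diagonal, with orthogonal $h\times h$ Hadamard blocks whose entries are $\pm h^{-1/2}$. Then $OYO^\top$ follows our model with
$$
\Delta=(\theta/\sqrt2)\,yy^\top,\qquad y=O\mathbf 1_{\mathcal K}.
$$

Under the null, $\Delta=0$. Under the alternative, the probability that some block contains at least $l$ clique vertices is at most $n\binom kl(h/n)^l\le n/l!$. Taking $l=\lceil\log n\rceil$ shows that, with probability $1-o(1)$, every block contains at most $\log n$ of them. On this event,
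$$
\frac{y_i^2}{\|y\|_2^2}\le\frac{\log^2n}{kh}\le\frac{\mu_n}n\qquad\text{for all }i,
$$
so $\Delta\in\mathcal M(1,\mu_n)$.

The vector $y$ has squared norm $k$ and at most $kh$ nonzero entries. Hence $\sum_iy_i^4\ge k/h$, and for large $n$,
$$
\|\Delta_{\mathcal S}\|_F^2\ge\frac{\theta^2k}{2h}\ge\frac1{200\log n}\min\Big(k,\frac{k^2\mu_n}{2n\log^2n}\Big)\ge n^{-\epsilon}\min(\sqrt n,\mu_n).
$$

Applying the supposed test to $OYO^\top$ thus detects the clique in polynomial time, with error sum at most $\alpha+\beta+o(1)$ as $N\to\infty$ through powers of two. Since $\alpha+\beta<1$ and $\log_Nk\to1/2-\epsilon/3$, this contradicts Assumption 1. ∎
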